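# A SHORT PROOF OF A CONVERGENCE RATE FOR KERNEL LIKELIHOOD IN FUNCTIONAL FACTOR REGRESSION, WITH APPLICATIONS TO SELECTION AND NORMALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wen, Liu, Liu, Li and Lin fit an additive multiple-index model on estimated factors by maximizing a penalized kernel likelihood of the residuals. We prove a convergence rate for the global maximizer without chaining and without showing that the kernel density estimate converges. The main step counts the cycles of a random mapping. We assume a bounded, Lipschitz and quantitatively identified sieve, a Lipschitz kernel maximal at zero, and finite-variance errors, independent of the covariates, whose log-density has a bounded second derivative. The dimensions may diverge. Under further smoothness, signal and tuning conditions, a permutation argument gives selection consistency and asymptotic normality. Normality holds with an explicit centering and requires at least $nh^4\to\infty$ and $nh^6\to0$ for the bandwidth $h$. We have not verified that our conditions follow from those of the original theorems, which are stated in a supplement.

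*Keywords and phrases:* Factor regression, kernel likelihood, random mapping, exchangeability, group penalty.

## 1. Introduction.

Cohort studies often record many genotypes and many growth curves for each participant. To predict cholesterol levels from such data, Wen et al. (2025) introduced the functional factor regression model (FFRM). They extract factors from the covariates and regress the response on several indices of these factors. The unknown error density is replaced by a kernel estimate. Their theory comprises consistency with a rate, selection consistency and asymptotic normality. It rests on five lemmas, which include convergence rates for the factors and for the kernel estimate.

Adaptation to an unknown error density goes back to Stone (1975) and Bickel (1982). Regression criteria built from a kernel estimate of the residual density were studied by Wolsztynski et al. (2005) and Yao and Zhao (2013), and in a Rényi entropy version by Fan et al. (2014). The closest analysis we know is that of Chen et al. (2017), who treat essentially the same criterion in linear regression. They compare it uniformly with the true likelihood, and their normality theorem assumes analyticity. Such comparisons are laborious because the density estimate moves with the parameter and its logarithm is unstable in the tails.

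Our proof of the rate avoids this comparison. Expanded as a product of sums, the kernel likelihood is an average over all maps of $\{1,\dots,n\}$ to itself. Its integral is therefore controlled by a cycle count, and after an explicit normalization it is an exchangeable subprobability density. Residuals at a wrong parameter are far from exchangeable, so this density is unlikely to be large at them. Exchangeability also controls the gradient, which gives selection and normality without U-statistic expansions.

The ingredients are classical. Normalizing a fitted likelihood is due to Shtarkov (1987), and combining Hellinger affinities with a union bound follows Le Cam (1973) and Barron and Cover (1991). For random mappings see Harris (1960). We also use the negative-moment identity of Chao and Strawderman (1972), a covering argument as in Devroye and Wagner (1980), and permutation reasoning familiar from rank tests (Hájek, 1962). Our contribution is their application to this criterion.

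The original theorems, including Theorem S7.1 on estimation error, are stated only in a supplement whose theoretical sections were not available to us. We therefore prove each of the three announced conclusions under our own explicit conditions. We cannot certify that this recovers the original statements at full strength. Section 8 lists the restrictions.

Sections 2 and 3 recall the model and the estimator. Sections 4 and 5 give the conditions and results, and Sections 6 and 7 give the lemmas and proofs.

## 2. Model.

For independent subjects $i=1,\dots,n$, the covariates $\mathbf Z_i\in\mathbb R^m$ and $\mathbf X_i(t)\in\mathbb R^p$ satisfy

$$\mathbf Z_i=\mathbf\Lambda\mathbf F_i+\mathbf E_i,\qquad \mathbf X_i(t)=\mathbf B\mathbf h_i(t)+\mathbf N_i(t),\qquad h_{ij}(t)=\sum_{k=1}^K\xi_{ijk}\phi_{jk}(t).$$

Here $\mathbf F_i\in\mathbb R^{q_1}$, $\mathbf h_i(t)\in\mathbb R^{q_2}$, and $\phi_{j1},\dots,\phi_{jK}$ are orthonormal in $L_2[0,1]$. The noises are centered and independent of the latent variables, with covariances $\sigma_1^2\mathbf I$ and $\sigma_2^2\mathbf I$. The curve $\mathbf X_i$ is observed at $t_{i1},\dots,t_{in_i}$.

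The i.i.d. vectors $\mathbf f_i\in\mathbb R^q$, $q=q_1+Kq_2$, collect the $\xi_{ijk}$ and $\mathbf F_i$. The response is

$$Y_i=g_{\gamma_0}(\mathbf f_i)+\varepsilon_i,\qquad g_\gamma(x)=\sum_{j=1}^d\psi_j(\mathbf U_j^T\mathbf Vx),$$

where $\gamma=(\mathbf U,\mathbf V,\psi_1,\dots,\psi_d)$, $\mathbf U\in\mathbb R^{d\times r}$ has rows $\mathbf U_j^T$, and $\mathbf V\in\mathbb R^{r\times q}$ has columns $\mathbf V_{[k]}$. Put $\mathbf\Omega=\mathbf{UV}$ and $\mathcal A=\{k:\mathbf V_{0[k]}\ne0\}$. All dimensions may depend on $n$.

## 3. Estimation Procedure.

### 3.1. *Estimation of the factors.*

Let $\mathcal X$ be the $\sigma$-field generated by the covariates, observation times and latent variables. Our theorems allow any $\mathcal X$-measurable estimates $\widehat{\mathbf f}_i$. Write

$$\Delta_n^2=n^{-1}\sum_i\|\widehat{\mathbf f}_i-\mathbf f_i\|^2.$$

Wen et al. (2025) make the following choice. With $\mathbf Z=(\mathbf Z_1,\dots,\mathbf Z_n)^T$, the columns of $\widehat{\mathbf F}/\sqrt n$ are the leading $q_1$ unit eigenvectors of $\mathbf{ZZ}^T$. The columns of $\widehat{\mathbf B}/\sqrt p$ are the leading $q_2$ unit eigenvectors of $\sum_{i,l}(nn_i)^{-1}\mathbf X_i(t_{il})\mathbf X_i(t_{il})^T$. The values $p^{-1}\widehat{\mathbf B}_{[j]}^T\mathbf X_i(t_{il})$ are fitted by least squares in a spline basis $\mathbf M_1$ of size $\tau_1$, giving curves $\widehat h_{ij}$. We normalize the basis by $\tau_1\int\mathbf M_1\mathbf M_1^T=\mathbf I$. The $\widehat\xi_{ijk}$ are then the leading $K$ uncentered principal component scores of $\widehat h_{1j},\dots,\widehat h_{nj}$. Eigenvector signs are aligned with their targets.

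### 3.2. *Estimation of the regression parameters.*

For a kernel $\mathcal K$, let $\mathcal K_h=\mathcal K(\cdot/h)/h$. For $e\in\mathbb R^n$ define

$$\widehat f_e(y)=\frac1n\sum_j\mathcal K_h(y-e_j),\qquad H(e)=\sum_i\log\widehat f_e(e_i).$$

Each $\psi_j$ is modeled by a spline with $\tau_2$ coefficients, extended to the real line. The parameter ranges over a nonrandom compact set $\Gamma_n\subset\mathbb R^D$, $D=dr+rq+d\tau_2$, which incorporates the identifying normalizations.

Let $u(\gamma)$ be the vector with entries $g_{\gamma_0}(\mathbf f_i)-g_\gamma(\widehat{\mathbf f}_i)$, centered to have sum zero. The residual vector differs from $\varepsilon+u(\gamma)$ by a common shift, which leaves $H$ unchanged. Estimator (8) of Wen et al. (2025) is thus

$$\widehat\gamma\in\arg\max_{\gamma\in\Gamma_n}\Big\{n^{-1}H(\varepsilon+u(\gamma))-\lambda\sum_kw_k\|\mathbf V_{[k]}\|\Big\}.\tag{1}$$

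The nonnegative weights may depend on the data.

## 4. Conditions and Notations.

Positive constants $c,C$ do not depend on $n$ and may change between occurrences. Vector norms are Euclidean unless marked, scalar functions act on vectors coordinatewise, and $n\ge3$. Set

$$\sigma^2(\gamma)=\operatorname{var}\{(g_\gamma-g_{\gamma_0})(\mathbf f_1)\},\qquad \lambda_1=\lambda\Big(\sum_{k\in\mathcal A}w_k^2\Big)^{1/2},\qquad\lambda_2=\lambda\min_{k\notin\mathcal A}w_k,$$

$$\operatorname{dist}^2(\gamma,\tilde\gamma)=\|\mathbf\Omega-\tilde{\mathbf\Omega}\|_F^2+\|\mathbf V-\tilde{\mathbf V}\|_F^2+\sum_j\operatorname{var}\{(\psi_j-\tilde\psi_j)(\mathbf U_{0j}^T\mathbf V_0\mathbf f_1)\}.$$

### 4.1. *Conditions for the rate.*

**(C1)** The errors are i.i.d. and independent of $\mathcal X$, with finite variance and a fixed density $f>0$. The function $\ell=\log f$ is twice continuously differentiable, with $|\ell''|\le C_0$.

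**(C2)** $\mathcal K$ is a symmetric Lipschitz probability density, supported in $[-1,1]$ and maximal at zero. Also $n^{-1}\le h\le1$.

**(C3)** There are $B_n,l_n\ge1$ such that $|g_{\gamma_0}|\le B_n$ and each $g_\gamma$, $\gamma\in\Gamma_n$, is $l_n$-Lipschitz and bounded by $B_n$. Moreover $E\|\mathbf f_1\|^2\le n^C$, and on $\Gamma_n$,

$$\|\gamma\|\le n^C,\qquad|g_\gamma(x)-g_{\tilde\gamma}(x)|\le n^C(1+\|x\|)\|\gamma-\tilde\gamma\|.$$

**(C4)** Some nonrandom $\gamma^*\in\Gamma_n$ with matrices $\mathbf U_0,\mathbf V_0$ satisfies $\sigma(\gamma^*)+l_n\Delta_n=O_p(a_n)$. For some $\kappa_n\in(0,1]$, we have $\sigma(\gamma)\ge\kappa_n\operatorname{dist}(\gamma,\gamma_0)$ on $\Gamma_n$.

Condition (C1) covers normal and logistic laws, finite normal mixtures, and Student laws with finite variance. The first part of (C4) names the approximation error. The second quantifies identifiability and involves neither the errors nor the kernel.

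Put $L_n=B_n+E\max_i|\varepsilon_i|$. Throughout, $\delta_n\to0$ is a nonrandom sequence with

$$\delta_n^2\ge B_n^2\Big\{\Big(D+\frac{L_n}h\Big)\frac{\log n}n+h^4+a_n^2\Big\},\qquad\lambda_1=O_p(\kappa_n\delta_n/B_n^2).\tag{2}$$

### 4.2. *Conditions for selection and normality.*

**(C5)** $\mathcal K'$ is Lipschitz on $\mathbb R$, and $h(B_n+\sqrt{\log n})\to0$.

**(C6)** There are nonrandom local coordinates $\vartheta\mapsto\gamma(\vartheta)\in\Gamma_n$ with $\gamma(0)=\gamma^*$, defined on an open convex subset of a unit ball of dimension at most $D$, such that:

- The image contains every $\gamma\in\Gamma_n$ with $\operatorname{dist}(\gamma,\gamma^*)\le t_n$, where $t_n\kappa_n/\delta_n\to\infty$.
- $\|\vartheta\|\le C\operatorname{dist}(\gamma(\vartheta),\gamma^*)$, and $\mathbf V(\vartheta)$ is $C$-Lipschitz in Frobenius norm.
- $\vartheta=(\vartheta_1,\vartheta_2)$, where $\vartheta_2$ lists the columns $\mathbf V_{[k]}$, $k\notin\mathcal A$.
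- With probability tending to one, $J(\vartheta)=-\partial u(\gamma(\vartheta))/\partial\vartheta^T$ exists, is bounded by $n^C$ and is $n^C$-Lipschitz. For each $k\notin\mathcal A$, the rows of its $\mathbf V_{[k]}$-block have norm at most $\beta_n$, where $\beta_n\ge1$.

**(C7)** Let $J_1$ be the $\vartheta_1$-block of $J$ and $\Sigma=n^{-1}J_1(0)^TJ_1(0)$. For some $\chi_n\ge1$, with probability tending to one, $\Sigma\succeq\kappa_n^2\mathbf I$ and $\|J_1(\vartheta)-J_1(0)\|_{op}\le\sqrt n\chi_n\|\vartheta\|$ for all $\vartheta$.

### 4.3. *Conditions for the factors.*

These are used only in Proposition 1.

**(F1)** The fourth moments of $Z_{ij}$, $X_{ij}(t)$ and $F_{ik}$ are uniformly bounded. The $n_i$ are nonrandom. The observation times are i.i.d. uniform and independent of the other variables.

**(F2)** $E\mathbf F_i\mathbf F_i^T=\mathbf I$ and $\mathbf B^T\mathbf B=p\mathbf I$. The matrices $\mathbf\Lambda^T\mathbf\Lambda/m$, $\int E\mathbf h_i\mathbf h_i^T$ and, for each $j$, $(E\xi_{ijk}\xi_{ijk'})_{k,k'}$ are diagonal. In each, successive diagonal entries decrease by at least $\omega_n\in(0,1]$, and the last is at least $\omega_n$.

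**(F3)** With probability tending to one, $\tau_1n_i^{-1}\sum_l\mathbf M_1(t_{il})\mathbf M_1(t_{il})^T\succeq c\mathbf I$ for all $i$. There are splines $\tilde h_{ij}$ in this basis with $E\|h_{ij}-\tilde h_{ij}\|_\infty^2\le C\tau_1^{-2\nu_1}$.

## 5. Theoretical Properties.

**Theorem 1 (Convergence rate).** *Under (C1)–(C4) and (2),*

$$n^{-1/2}\|u(\widehat\gamma)\|=O_p(\delta_n),\qquad\operatorname{dist}(\widehat\gamma,\gamma_0)=O_p(\delta_n/\kappa_n).$$

*In particular, $\widehat{\mathbf\Omega}$ and the centered component functions are consistent if $\delta_n/\kappa_n\to0$.*

**Theorem 2 (Selection).** *Assume also (C5), (C6) and*

$$\frac{\kappa_n}{\delta_n}\min_{k\in\mathcal A}\|\mathbf\Omega_{0[k]}\|\to\infty,\qquad\frac{\lambda_2}{\lambda_1+\beta_n\delta_n(1+\delta_n/h)}\to_p\infty.$$

*With probability tending to one, the nonzero columns of $\widehat{\mathbf V}$, and those of $\widehat{\mathbf\Omega}$, are exactly those in $\mathcal A$.*

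Let $\widehat\vartheta$ denote the coordinates of $\widehat\gamma$. Put $\mathcal I=E\ell'(\varepsilon_1)^2$ and $\mu_n=n^{-1}\Sigma^{-1}J_1(0)^Tu(\gamma^*)$. For $\mathbf b^T\Sigma\mathbf b=1$ define

$$s_n(\mathbf b)=\sup_\vartheta\|J_1(\vartheta)\mathbf b\|_\infty,\qquad\eta_n(\mathbf b)=\frac{\lambda_1}{\kappa_n}+\delta_n^2\Big\{\frac{s_n(\mathbf b)}h+\frac{\chi_n}{\kappa_n^2}\Big\}.$$

**Theorem 3 (Refined rate and normality).** *Assume (C7) and the conditions of Theorem 2.*

*(i) $\|\Sigma^{1/2}\widehat\vartheta_1\|=O_p\{\sqrt{D/n}+a_n+\sup_{\mathbf b}\eta_n(\mathbf b)\}$.*

*(ii) Let $\mathbf c=\mathbf c_n\neq0$ be nonrandom and $\mathbf b=\Sigma^{-1}\mathbf c/(\mathbf c^T\Sigma^{-1}\mathbf c)^{1/2}$. If $\sqrt n\,\eta_n(\mathbf b)\to_p0$, then*

$$\frac{\sqrt{n\mathcal I}\;\mathbf c^T(\widehat\vartheta_1-\mu_n)}{(\mathbf c^T\Sigma^{-1}\mathbf c)^{1/2}}\to_dN(0,1).$$

*The centering $\mu_n$ may be omitted if $\sqrt n\,a_n\to0$.*

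**Proposition 1 (Factors).** *Let $\epsilon_n^2=(n\omega_n^2)^{-1}+m^{-1}+p^{-1}+\tau_1^{-2\nu_1}$. If (F1)–(F3) hold and $\sqrt q\,\epsilon_n/\omega_n\to0$, the estimates of Section 3.1 satisfy $\Delta_n=O_p(\sqrt q\,\epsilon_n/\omega_n)$.*

**Remark 1.** Suppose that each component of $\gamma^*$ is uniformly within $C\tau_2^{-\nu_2}$ of the true one. Under Proposition 1 we may then take $a_n=d\tau_2^{-\nu_2}+l_n\sqrt q\,\epsilon_n/\omega_n$. This makes the rate explicit in $n$, $p$ and $m$.

**Remark 2.** To see that the growth restrictions are compatible, let $d,r,q,B_n$ and $\kappa_n^{-1}$ be bounded, $L_n=O(\log n)$, $a_n=O(n^{-2/5})$, $\lambda_1=o_p(n^{-1/2})$ and $h=n^{-1/5}$. Suppose $\sup_{\mathbf b}s_n(\mathbf b)=O(\tau_2^{1/2})$ and $\chi_n=O(\tau_2^{3/2})$, the sup-norm orders of an $L_2$-normalized B-spline and its derivative. For $\tau_2=O(n^{1/5})$ we may take $\delta_n\asymp n^{-2/5}\log n$, and part (i) gives the rate $n^{-2/5}$. If $\tau_2=O(n^\alpha)$ with $\alpha<1/5$, the restriction in part (ii) holds for every contrast.

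## 6. Lemmas.

Theorem 1 uses only Lemmas 1–3. Conditions (C1) and (C2) are in force throughout.

**Lemma 1.** *Let $T(e)=\{4\mathcal K(0)+1\}(1+\|e\|_\infty)h^{-1}\log n$ and $\Pi=\exp(H-T)$. Then $\Pi$ is invariant under permutations of the coordinates, and $\int_{\mathbb R^n}\Pi\le1$.*

*Proof.* Invariance is clear. Multiplying out gives

$$\exp H(e)=n^{-n}\sum_\varphi\prod_i\mathcal K_h(e_i-e_{\varphi(i)}),$$

where $\varphi$ runs over all maps of $\{1,\dots,n\}$ to itself. Fix an integer $k\ge1$, put $\theta=2k\mathcal K(0)/h$, and integrate one product over $[-k,k]^n$.

If $i$ is not the image of any remaining index, then $e_i$ occurs in one factor only, and that factor integrates to at most one. Deleting such indices repeatedly leaves the cycles of $\varphi$. In each cycle, bound one factor by $\mathcal K(0)/h$ and integrate the others in the same way. The last variable contributes $2k$. The integral is therefore at most $\theta^{\operatorname{cyc}(\varphi)}$, where $\operatorname{cyc}$ counts cycles.

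Given its set of cyclic points, of size $s$ say, a uniform random map permutes that set uniformly. Build a permutation by inserting points one at a time. The $j$th point either opens a new cycle or takes one of $j-1$ places in the existing cycles. Hence the conditional mean of $\theta^{\operatorname{cyc}(\varphi)}$ is

$$\prod_{j=1}^s\frac{\theta+j-1}j\le\exp\{\theta(1+\log n)\}\le n^{2\theta}.$$

It follows that the integral of $\Pi$ over $\{k-1\le\|e\|_\infty<k\}$ is at most $n^{-k/h}\le n^{-k}$. Sum over $k$. ∎

**Lemma 2.** *Let $f_h=\mathcal K_h*f$. For all real $t$:*

*(a) $E\exp\{t\ell'(\varepsilon_1)\}\le\exp(C_0t^2/2)$ and $E\{f(\varepsilon_1+t)/f(\varepsilon_1)\}^2\le\exp(3C_0t^2)$;*

*(b) $k(t):=E\log\{f(\varepsilon_1)/f_h(\varepsilon_1+t)\}\le C(h^4+t^2)$;*

*(c) $\alpha(t):=\int\sqrt{f(y)f(y+t)}\,dy\le1-c\min(t^2,1)$;*

*(d) $|E\ell'(\varepsilon_1+t)+\mathcal It|\le Ct^2$.*

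*Proof.* (a) Both bounds follow from $E\{f(\varepsilon_1+t)/f(\varepsilon_1)\}=1$ and

$$|\ell(y+t)-\ell(y)-t\ell'(y)|\le C_0t^2/2.\tag{3}$$

(b) By (3), $f(y+t)f(y-t)\ge\exp(-C_0t^2)f(y)^2$. The Cauchy–Schwarz inequality passes this on to $f_h$, so $k(t)+k(-t)\le2k(0)+C_0t^2$. As a Kullback–Leibler divergence, $k(-t)$ is nonnegative. It remains to bound $k(0)$.

By (3) and the symmetry of $\mathcal K$, the ratio $Q=f_h/f$ equals $\exp\{O(h^2)\}\int\cosh(hz\ell')\mathcal K(z)\,dz$, uniformly on $\mathbb R$. Thus $Q\ge c$ and $|Q-1|\le Ch^2\cosh\ell'$. Since $\int Qf=1$, part (a) gives

$$k(0)=\int(Q-1-\log Q)f\le C\int(Q-1)^2f\le Ch^4.$$

(c) By Plancherel's theorem, $\alpha(t)=\int\cos(tz)\pi(z)\,dz$ for a probability density $\pi$. So $\alpha$ is continuous, is less than one off zero, and vanishes at infinity. Fatou's lemma gives $\liminf_{t\to0}\{1-\alpha(t)\}/t^2>0$.

(d) Integration by parts gives $E\ell'(\varepsilon_1)=0$ and $E\ell''(\varepsilon_1)=-\mathcal I$. Also

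$$|E\ell''(\varepsilon_1+s)+\mathcal I|\le C_0\int|f(y-s)-f(y)|\,dy\le C_0|s|\int|f'|.$$

Integrate over $s$ from $0$ to $t$. ∎

**Lemma 3.** *Let $u$ be nonrandom, with $\sum_iu_i=0$ and $\max_{i,j}|u_i-u_j|\le4B_n$. Put $W(u)=\log\Pi(\varepsilon+u)-\sum_i\ell(\varepsilon_i)$. Then*

$$E\exp\{W(u)/2\}\le\exp(-c\|u\|^2/B_n^2),\tag{4}$$

$$E|W(u)|\le C(L_nh^{-1}\log n+nh^4+\|u\|^2).\tag{5}$$

*Proof.* We have $\sum_{i<j}(u_i-u_j)^2=n\|u\|^2$. A uniformly chosen family of $\lfloor n/2\rfloor$ disjoint pairs contains any given pair with probability at least $1/n$. So some such family $\mathcal P$ satisfies $\sum_{\{i,j\}\in\mathcal P}(u_i-u_j)^2\ge\|u\|^2$.

The left side of (4) equals $\int\sqrt{\Pi(e)}\prod_i\sqrt{f(e_i-u_i)}\,de$. Since $\Pi$ is invariant, we may replace the product by its average over all swaps within the pairs of $\mathcal P$. This average has squared $L_2$ norm

$$\prod_{\{i,j\}\in\mathcal P}\frac{1+\alpha(u_i-u_j)^2}2\le\exp(-c\|u\|^2/B_n^2),$$

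by Lemma 2(c). The Cauchy–Schwarz inequality and Lemma 1 give (4).

For (5), let $S$ be a sum of independent $[0,1]$-valued variables with $ES>0$. Then

$$E\frac1{1+S}=\int_0^1Ez^S\,dz\le\int_0^1\exp\{-(1-z)ES\}\,dz\le\frac1{ES},$$

so $E\log(1+S)\ge\log ES$ by Jensen's inequality. Put $e=\varepsilon+u$ and apply this, given $e_i$, to $S=\sum_{j\ne i}\mathcal K((e_i-e_j)/h)/\mathcal K(0)$. We get

$$E\{\log\widehat f_e(e_i)\mid e_i\}\ge\log\Big\{\frac1n\sum_{j\ne i}f_h(\varepsilon_i+u_i-u_j)\Big\}.$$

By concavity of the logarithm,

$$-EW(u)\le ET(e)+n\log\frac n{n-1}+\frac1{n-1}\sum_{i\ne j}k(u_i-u_j).$$

Lemma 2(b) bounds this by the right side of (5). Finally, Lemma 1 gives $E\exp W(u)\le1$, so $E|W(u)|=2EW(u)_+-EW(u)\le2-EW(u)$. ∎

For the next two lemmas assume that $\mathcal K'$ is Lipschitz. Let $c_0\in(0,1]$ be a small constant depending only on $f$ and $\mathcal K$. Let $h\le c_0$, $L\ge1$ and $x\ge Lh^{-1}\log n+nh^4$, and define

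$$R(e)=\nabla H(e)-\ell'(e),\qquad\mathcal E=\{e:\|e\|_\infty\le L,\ h\|\ell'(e)\|_\infty\le c_0\}.$$

**Lemma 4.** $P\{\varepsilon\in\mathcal E,\ \|R(\varepsilon)\|^2>Cx/h^2\}\le\exp(-x)$.

*Proof.* Fix $e\in\mathcal E$. Let $P_n$ be its empirical measure and $P_f$ the error law. With $y=e_i$ and $S_i=nh\widehat f_e(e_i)$, differentiation gives

$$\partial_iH(e)=\int\mathcal K_h'(y-z)\Big\{\frac1{\widehat f_e(y)}+\frac1{\widehat f_e(z)}\Big\}P_n(dz)=\frac1h\sum_j\mathcal K'\Big(\frac{e_i-e_j}h\Big)\Big(\frac1{S_i}+\frac1{S_j}\Big).\tag{6}$$

Consider the $M\le4L/h$ cells $I_k=[kh,(k+1)h)$ that meet $[-L,L]$. Let $I_k^+=[(k-2)h,(k+3)h)$ and

$$\pi_k=P_f(I_k^+),\qquad\rho_k=\sup_{\text{intervals }I\subset I_k^+}|P_n(I)-P_f(I)|,\qquad m_k=1+\inf_{I_k^+}(\ell')^2.$$

Lemma 2(a) gives $\sum_k\pi_km_k^2\le C$. Suppose that $I_k$ contains some $e_i$. Then $h^2m_k\le2c_0^2$, and on $I_k^+$ we have $h|\ell'|\le C$, $f\asymp\pi_k/h$ and $|f''|\le Cm_kf$. These constants do not depend on $c_0$.

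*Case 1: $\rho_k\le c_0\pi_k$.* Put $z_k=\rho_k/\pi_k+h^2m_k$. For Lipschitz $G$ vanishing outside $I_k^+$, integration by parts gives

$$\Big|\int G\,d(P_n-P_f)\Big|\le5h\operatorname{Lip}(G)\rho_k.\tag{7}$$

Together with $|f_h-f|\le Ch^2m_kf$, this yields $|\widehat f_e/f-1|\le Cz_k\le1/2$ within distance $h$ of $I_k$, if $c_0$ is small.

For $y\in I_k$, replacing $\widehat f_e$ by $f$ in (6) therefore costs at most $Cz_k/h$. The new integrand has Lipschitz constant at most $C/(h^2\pi_k)$. By (7), replacing $P_n$ by $P_f$ also costs at most $Cz_k/h$. What remains is $f_h'(y)/f(y)=\ell'(y)+O(hm_k)$. The cell holds at most $2n\pi_k$ points, so

$$\sum_{e_i\in I_k}R_i(e)^2\le Cnh^{-2}(\rho_k^2/\pi_k+h^4\pi_km_k^2).$$

*Case 2: $\rho_k>c_0\pi_k$.* Divide $I_k^+$ into a bounded number of intervals, so short that $\mathcal K((y-z)/h)\ge\mathcal K(0)/2$ for $y,z$ in the same interval. This shows that $\sum_{e_j\in I_k^+}1/S_j\le C$.

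Since $\mathcal K\ge0$ and $\mathcal K'$ is Lipschitz, $(\mathcal K')^2\le C\mathcal K$. For $e_i\in I_k$, the Cauchy–Schwarz inequality then gives $\{\sum_j\mathcal K'((e_i-e_j)/h)\}^2\le CnP_n(I_k^+)S_i$. By (6) and $|\ell'(e_i)|\le1/h$,

$$\sum_{e_i\in I_k}R_i(e)^2\le Cnh^{-2}P_n(I_k^+)\le Cnh^{-2}\rho_k.$$

The two cases combine to give

$$\|R(e)\|^2\le\frac{Cn}{h^2}\Big\{h^4+\sum_k\frac{\rho_k^2}{\pi_k+\rho_k}\Big\}.\tag{8}$$

Now take $e=\varepsilon$. Cut each $I_k^+$ into $n$ intervals of equal $P_f$-mass. Some union $A_k$ of consecutive pieces, out of at most $n^2$ choices, attains $\rho_k$ within $2/n$. The map $\rho\mapsto\rho^2/(\pi_k+\rho)$ is 1-Lipschitz, so

$$\frac{\rho_k^2}{\pi_k+\rho_k}\le4\Big\{\sqrt{P_n(A_k)}-\sqrt{P_f(A_k)}\Big\}^2+\frac2n.$$

Within each residue class of $k$ modulo 5, the $A_k$ are disjoint. For a fixed partition into at most $M+1$ sets, the Kullback–Leibler divergence of the empirical from the true probabilities exceeds $z/n$ with probability at most $(n+1)^{M+1}\exp(-z)$ (Cover and Thomas, 2006, Theorem 11.2.1). That divergence dominates the sum of squared differences of square roots. A union bound over at most $5n^{2M}$ partitions, with $z=Cx$, shows that the sum in (8) is at most $Cx/n$ with probability at least $1-\exp(-x)$. ∎

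**Lemma 5.** *Let $u,v$ be nonrandom, with $\|u\|^2\le x$ and $\sum_iv_i=0$. Outside an event of probability at most $6\exp(-x)$, the inclusion $\varepsilon+u\in\mathcal E$ implies*

$$|\langle v,\nabla H(\varepsilon+u)-\ell'(\varepsilon)+\mathcal Iu\rangle|\le Cx\|v\|_\infty/h,\qquad|\langle v,\ell'(\varepsilon)-\mathcal Iu\rangle|\le C\sqrt x\|v\|.$$

*Proof.* Let $\pi$ be a uniform permutation. The variables $v_{\pi(i)}$ are negatively associated (Joag-Dev and Proschan, 1983). Thus, for nonnegative functions $G_i$ that are all increasing or all decreasing, $E\prod_iG_i(v_{\pi(i)})\le\prod_iEG_i(v_{\pi(i)})$. Split a fixed vector $z$ into its positive and negative parts, and apply the Cauchy–Schwarz inequality and Hoeffding's lemma. This gives

$$E\exp\Big\{t\sum_iz_iv_{\pi(i)}\Big\}\le\exp(t^2\|z\|^2\|v\|_\infty^2).$$

The map $R$ commutes with permutations, and $\varepsilon$ is exchangeable. Consequently

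$$P\{|\langle v,R(\varepsilon)\rangle|>2\sqrt x\|v\|_\infty\|R(\varepsilon)\|\}\le2\exp(-x).$$

Use this and Lemma 4 with $(2+3C_0)x$ in place of $x$. For large $C$, the set $F=\{e\in\mathcal E:|\langle v,R(e)\rangle|>Cx\|v\|_\infty/h\}$ has $P(\varepsilon\in F)\le3\exp\{-(2+3C_0)x\}$. A change of measure, the Cauchy–Schwarz inequality and Lemma 2(a) give

$$P(\varepsilon+u\in F)\le\{\exp(3C_0\|u\|^2)P(\varepsilon\in F)\}^{1/2}\le2\exp(-x).$$

For the first inequality it remains to bound $\sum_iv_i\{\ell'(\varepsilon_i+u_i)-\ell'(\varepsilon_i)+\mathcal Iu_i\}$. By Lemma 2(d), its mean is at most $Cx\|v\|_\infty$ in absolute value. Its terms are independent and bounded by $C\|v\|_\infty|u_i|$. By Hoeffding's inequality, it is within $Cx\|v\|_\infty$ of its mean except with probability $2\exp(-x)$.

By Lemma 2(a) and $\|u\|\le\sqrt x$, the second inequality also fails with probability at most $2\exp(-x)$. ∎

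## 7. Proofs of the main results.

Write $\widehat u=u(\widehat\gamma)$ and $u^*=u(\gamma^*)$. We apply the lemmas conditionally on $\mathcal X$, which makes every $u(\gamma)$ nonrandom.

### 7.1. *Proof of Theorem 1.*

Put $N=n\delta_n^2/B_n^2$ and $\varrho=\kappa_n\operatorname{dist}(\widehat\gamma,\gamma_0)$. Since $nh\widehat f_e(e_i)\ge\mathcal K(0)$, the function $W$ is $Cn^3$-Lipschitz in the sup norm. With probability tending to one, $\max_i\|\widehat{\mathbf f}_i\|$ is at most a fixed power of $n$. So (C3) provides a nonrandom net $\Gamma'\subset\Gamma_n$, with $\log|\Gamma'|\le CD\log n$, such that on this event rounding $\gamma$ to $\Gamma'$ changes $W(u(\gamma))$, $\|u(\gamma)\|$ and $\sigma(\gamma)$ by at most $1/n$.

By (4),

$$E\sum_{\gamma\in\Gamma'}\exp\{W(u(\gamma))/2+c\|u(\gamma)\|^2/B_n^2\}\le|\Gamma'|.$$

Markov's inequality and rounding give

$$W(\widehat u)+c\|\widehat u\|^2/B_n^2\le O_p(N).$$

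In the other direction, (C4) gives $\|u^*\|^2=O_p(na_n^2)$, so $W(u^*)=O_p(N)$ by (5). Also $0\le T(\varepsilon+u(\gamma))\le O_p(N)$ uniformly in $\gamma$. Comparing $\widehat\gamma$ with $\gamma^*$ in (1) yields

$$W(\widehat u)\ge-O_p(N)-n\lambda_1\|\widehat{\mathbf V}-\mathbf V_0\|_F.$$

The last two displays and (2) imply

$$n^{-1}\|\widehat u\|^2\le O_p(1)(\delta_n^2+\delta_n\varrho).\tag{9}$$

We now pass to the population norm. For $k\le n/2$ let

$$Q_k(\gamma)=\{(g_\gamma-g_{\gamma_0})(\mathbf f_{2k})-(g_\gamma-g_{\gamma_0})(\mathbf f_{2k-1})\}^2/(16B_n^2).$$

These variables are independent, lie in $[0,1]$ and have mean $\sigma^2(\gamma)/(8B_n^2)$. Since $\exp(-z)\le1-z/2$ on $[0,1]$, we have $E\exp\{\sum_k(EQ_k/2-Q_k)\}\le1$. Moreover $\sum_kQ_k\le CB_n^{-2}\{\|u(\gamma)\|^2+nl_n^2\Delta_n^2\}$. The same argument on $\Gamma'$ therefore gives

$$\sigma^2(\widehat\gamma)\le Cn^{-1}\|\widehat u\|^2+O_p(\delta_n^2).$$

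By (C4) and (9), $\varrho^2\le O_p(1)(\delta_n^2+\delta_n\varrho)$. Hence $\varrho=O_p(\delta_n)$, and (9) gives the bound on $\widehat u$. ∎

### 7.2. *Proof of Theorem 2.*

By (C4), $\operatorname{dist}(\gamma^*,\gamma_0)=O(a_n/\kappa_n)$. Theorem 1 and (C6) show that $\widehat\vartheta$ exists with probability tending to one, and that $\|\widehat\vartheta\|=O_p(\delta_n/\kappa_n)$.

We first show that, uniformly over all $\mathbf b$ and both choices $v=J(\widehat\vartheta)\mathbf b$ and $v=\{J(\widehat\vartheta)-J(0)\}\mathbf b$,

$$|\langle v,\nabla H(\varepsilon+\widehat u)-\ell'(\varepsilon)+\mathcal I\widehat u\rangle|\le O_p(n\delta_n^2/h)\|v\|_\infty+\|\mathbf b\|,\tag{10}$$

$$|\langle v,\ell'(\varepsilon)-\mathcal I\widehat u\rangle|\le O_p(\sqrt n\delta_n)\|v\|+\|\mathbf b\|.\tag{11}$$

These vectors $v$ have sum zero because every $u(\gamma)$ does. By homogeneity we may take $\|\mathbf b\|=1$.

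Lemma 2(a) gives $\|\ell'(\varepsilon)\|_\infty=O_p(\sqrt{\log n})$. Take $L$ to be a large multiple of $L_n$, and then $x$ a large multiple of $n\delta_n^2$. By (C5) and Theorem 1, with probability as close to one as desired for large $n$, all the vectors $\varepsilon+u(\gamma)$ lie in $\mathcal E$ and $\|\widehat u\|+1\le\sqrt x$.

On this event and that of (C6), both sides of the inequalities in Lemma 5 are Lipschitz in $(\vartheta,\mathbf b)$, with constants polynomial in $n$. A net of logarithmic size $CD\log n$ makes the total rounding error at most one. Apply Lemma 5 at the net points with $\|u\|^2\le x$. If the multiple defining $x$ is large enough, the union bound tends to zero. This proves (10) and (11).

Suppose now that $s=\sum_{k\notin\mathcal A}\|\widehat{\mathbf V}_{[k]}\|>0$. Move along $(\widehat\vartheta_1,(1-t)\widehat\vartheta_2)$ from $t=0$. The penalty on the inactive columns falls at rate at least $\lambda_2s$. The penalty on the active columns changes at rate at most $C\lambda_1s$. The vector $v=J(\widehat\vartheta)(0,\widehat\vartheta_2)$ has $\|v\|_\infty\le\beta_ns$. By (10) and (11), the derivative of $H/n$ is at most $O_p\{\beta_n\delta_n(1+\delta_n/h)\}s$ in absolute value.

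With probability tending to one, the criterion therefore increases strictly, contradicting (1). So $\widehat\vartheta_2=0$, and the inactive columns of $\widehat{\mathbf V}$ and $\widehat{\mathbf\Omega}$ vanish. Theorem 1 and the signal condition show that the active columns of $\widehat{\mathbf\Omega}$, and hence of $\widehat{\mathbf V}$, are nonzero. ∎

### 7.3. *Proof of Theorem 3.*

Work on the event $\widehat\vartheta_2=0$. For $\mathbf b^T\Sigma\mathbf b=1$, put $v=J_1(0)\mathbf b$ and $\widehat v=J_1(\widehat\vartheta)\mathbf b$. Then $\|v\|=\sqrt n$ and $\|\mathbf b\|\le1/\kappa_n$. By (C7),

$$\|\widehat v-v\|=O_p(\sqrt n\chi_n\delta_n/\kappa_n^2),\qquad\|\widehat u-u^*+J_1(0)\widehat\vartheta_1\|=O_p(\sqrt n\chi_n\delta_n^2/\kappa_n^2).\tag{12}$$

Optimality in the directions $\pm(\mathbf b,0)$ gives $|\langle\widehat v,\nabla H(\varepsilon+\widehat u)\rangle|\le Cn\lambda_1/\kappa_n$. Apply (10) to $\widehat v$ and (11) to $\widehat v-v$. The additive terms $\|\mathbf b\|$ are absorbed because $n\delta_n^2\ge1$, and we obtain

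$$|\langle v,\ell'(\varepsilon)-\mathcal I\widehat u\rangle|\le O_p(n)\eta_n(\mathbf b).$$

Substituting the second part of (12) gives, uniformly in $\mathbf b$,

$$\mathbf b^T\Sigma(\widehat\vartheta_1-\mu_n)=-\frac1{n\mathcal I}\sum_iv_i\ell'(\varepsilon_i)+O_p(1)\eta_n(\mathbf b).\tag{13}$$

Also $|\mathbf b^T\Sigma\mu_n|=|\langle v,u^*\rangle|/n\le\|u^*\|/\sqrt n=O_p(a_n)$.

Given $\mathcal X$, the projection of $\ell'(\varepsilon)$ on the column space of $J_1(0)$ has expected squared norm at most $\mathcal ID$. Taking the supremum over $\mathbf b$ in (13) proves (i).

For (ii), the weights $v_i/\sqrt n$ are $\mathcal X$-measurable and their squares sum to one. Their largest absolute value is at most $s_n(\mathbf b)/\sqrt n\le\sqrt n\,\eta_n(\mathbf b)\to_p0$. The Lindeberg theorem, applied given $\mathcal X$, proves the limit. The bound on $\mathbf b^T\Sigma\mu_n$ proves the last assertion. ∎

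### 7.4. *Proof of Proposition 1.*

We use Corollary 1 of Yu et al. (2015). Let $S,\widehat S$ be symmetric, and let the $k$th eigenvalue of $S$ be separated from the others by $\omega_n$. Then their sign-aligned $k$th unit eigenvectors satisfy $\|\widehat\phi-\phi\|\le2^{3/2}\|\widehat S-S\|_{op}/\omega_n$. If $\widehat S$ is a weighted average of matrices $zz^T$, the same weights give

$$\operatorname{average}\,\langle z,\widehat\phi-\phi\rangle^2\le8\|\widehat S\|_{op}\|\widehat S-S\|_{op}^2/\omega_n^2.\tag{14}$$

Apply this with $S=E\widehat S$, first to $z=\mathbf Z_i/\sqrt m$ with weights $1/n$, then to $z=\mathbf X_i(t_{il})/\sqrt p$ with weights $1/(nn_i)$. In both cases (F1) gives $E\|\widehat S-S\|_F^2\le C/n$ and $\|\widehat S\|_{op}=O_p(1)$. By (F2), the leading eigenvectors of $S$ are the normalized loading columns. Along each of them the noise has variance $\sigma_1^2/m$ or $\sigma_2^2/p$.

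In the scalar case, the scores therefore estimate $(\mathbf\Lambda^T\mathbf\Lambda/m)_{kk}^{1/2}F_{ik}$ with total mean squared error $O_p(q_1\epsilon_n^2)$. Dividing by these multipliers increases that bound by at most $1/\omega_n$. The columns of $\widehat{\mathbf F}$ are the resulting vectors $y$, normalized in $\|\cdot\|_n=\|\cdot\|/\sqrt n$. We have

$$\big\|y/\|y\|_n-\mathbf F_{[k]}\big\|_n\le2\|y-\mathbf F_{[k]}\|_n+\big|\|\mathbf F_{[k]}\|_n-1\big|,$$

and the last term has second moment $O(1/n)$. So the scalar factors contribute $O_p(q_1\epsilon_n^2/\omega_n)$ to $\Delta_n^2$.

In the functional case, the scores estimate $h_{ij}(t_{il})$ with total mean squared error $O_p(q_2\epsilon_n^2)$. Least squares fixes $\tilde h_{ij}$ and contracts the empirical norm. Hence (F3) gives

$$n^{-1}\sum_{i,j}\|\widehat h_{ij}-h_{ij}\|_{L_2}^2=O_p(q_2\epsilon_n^2)=o_p(1).$$

Let $\widehat S_j=n^{-1}\sum_i\widehat h_{ij}\otimes\widehat h_{ij}$ and $S_j=E\,h_{ij}\otimes h_{ij}$, which act on a common finite-dimensional space. Jensen's inequality gives $E\|\mathbf h_i(t)\|^4\le p^{-2}E\|\mathbf X_i(t)\|^4\le C$. With the preceding display, this yields $\max_j\|\widehat S_j\|_{op}=O_p(1)$ and $\sum_j\|\widehat S_j-S_j\|_{op}^2=O_p(q_2\epsilon_n^2)$. Finally,

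$$\widehat\xi_{ijk}-\xi_{ijk}=\langle\widehat h_{ij},\widehat\phi_{jk}-\phi_{jk}\rangle+\langle\widehat h_{ij}-h_{ij},\phi_{jk}\rangle.$$

By (14), these scores contribute $O_p(Kq_2\epsilon_n^2/\omega_n^2)$ to $\Delta_n^2$. ∎

## 8. Discussion.

The rate follows from three properties of the kernel likelihood. It has a controlled integral, it is exchangeable, and its logarithm has a large enough mean near the truth. Conditioning on the covariates turns factor estimation into an approximation error, so no sample splitting is needed.

Our results may fall short of the original statements in three respects.

1. Conditions (C1)–(C7) and (F1)–(F3) are ours. In particular, we assume bounded regression functions and quantitative identifiability, and we exclude compactly supported errors.
2. Theorem 1 contains logarithmic factors and bandwidth terms. Theorem 3(i) removes them only when its remainder is small enough.
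3. Theorems 1 and 2 allow the bandwidth $h=n^{-1/3}$ used in the data analyses of Wen et al. (2025). Theorem 3(ii) does not, since it forces $nh^4\to\infty$ and $nh^6\to0$. It also retains the centering $\mu_n$, which accounts for spline and factor errors. The bound in Proposition 1 is not small enough to discard that term.
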